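# A short proof of stability and convergence for stochastic approximation with adaptive truncations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recursion

$$\theta_{n+1}=\theta_n+\gamma_{n+1}[h(\theta_n)+\xi_{n+1}],$$

driven by Markov state-dependent noise and stabilized by adaptive truncations. Andrieu, Moulines and Priouret showed that the number of reinitializations has a super-exponential tail, and that the iterates converge almost surely to the stationary set of a Lyapunov function. We give a short, self-contained proof of both statements. Its deterministic part rests on one fact: once the accumulated noise is subtracted, no small step crosses a non-critical level of the Lyapunov function upwards. Stability follows by induction. Convergence follows by applying the same fact to the Lyapunov function and to a small perturbation of it. The probabilistic part needs only square-integrable martingales. The argument also weakens the assumptions on the stepsizes.

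## 1. Introduction

Let $h$ be a vector field on an open set $\Theta\subset\mathbb R^d$ which can only be observed with noise. Stochastic approximation looks for a solution of $h(\theta)=0$ through the recursion

$$\theta_k=\theta_{k-1}+\rho_k[h(\theta_{k-1})+\xi_k],\qquad k\ge1, \tag{1}$$

with stepsizes $\rho_k\ge0$ and noise $\xi_k$. The usual convergence theorems require the iterates to stay in a compact subset of $\Theta$. Chen and Zhu [7] and Chen, Guo and Gao [6] enforced this by restarting the recursion whenever it leaves a compact set, which is then enlarged. Andrieu, Moulines and Priouret [1, 2] adapted the device to noise generated by a Markov chain whose kernel depends on the current iterate. Their main result [1, Theorems 6 and 7] is the subject of this paper.

Existing proofs of such results estimate how much a Lyapunov function $w$ decreases while the iterates are away from the stationary set. This is the approach of [2], whose convergence theorem is adapted from [9]. The later treatment in [10, Section 4.1] quotes the stability theorem and a uniform descent lemma from [2], and then proves convergence in several further steps. The differential equation method, as in [4] or [8, Section 3], requires an interpolated path and a functional limit theorem. Lelong [11] gives a short argument, but for a single root, a quadratic Lyapunov function and martingale noise. The results of [3] concern a different algorithm, without restarts, and their stability part takes $w$ twice differentiable.

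We make two simplifications.

First, we prove an exact one-step statement (Lemma 1): a non-critical sublevel set is invariant for the noise-corrected iterates. There are then no excursions to analyze, and stability is an immediate induction (Theorem 2).

Second, we obtain convergence from the same lemma (Theorem 3). It shows that $w$ converges along the iterates. It applies equally to $w+\psi$, where $\psi$ is a small bump at a non-stationary point. Hence $\psi$ converges along the iterates as well, and a sequence clustering at that point would be trapped near it, which the drift forbids. No interpolation, crossing times or neighbourhoods of the stationary set appear.

The other ideas are borrowed. The algorithm, the division into a deterministic and a probabilistic step, and the product bound of Section 4 come from [1, 2]. Subtracting the accumulated noise is standard; see [2, 10, 11]. Non-critical levels serve as barriers for the limiting dynamics in [4, Proposition 6.4] and [8, Section 3.3], and Lemma 1 is a discrete form of that idea. We have not seen the perturbation argument in this literature. The decomposition of the noise through the Poisson equation goes back to Métivier and Priouret; see [5, Part II]. In Section 5 we use it to prove a first-moment bound, which replaces the estimate of order $p$ in [1, Proposition 5].

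No result of [1, 2] is used. The main results are Theorems 6 and 7 below.

## 2. Deterministic results

Write $\mathscr W_M=\{\theta\in\Theta: w(\theta)\le M\}$ and $\mathscr L=\{\theta\in\Theta:\langle\nabla w(\theta),h(\theta)\rangle=0\}$.

**(A1)** The set $\Theta\subset\mathbb R^d$ is open, $h:\Theta\to\mathbb R^d$ is continuous, $w:\Theta\to[0,\infty)$ is continuously differentiable, and for some $0<M_0<M_1$:

- (i) $w<M_0$ on $\mathscr L$;
- (ii) $\mathscr W_{M_1}$ is compact;
- (iii) $\langle\nabla w,h\rangle<0$ on $\Theta\setminus\mathscr L$;
- (iv) $w(\mathscr L)$ has empty interior.

We take $M_1$ finite. The case $M_1=\infty$ of [1], understood as compactness of all the sublevel sets, is covered by any finite $M_1>M_0$.

Call $v:\Theta\to\mathbb R$ a *descent function* if it is continuously differentiable and $\langle\nabla v,h\rangle<0$ on $\Theta\setminus\mathscr L$.

**Lemma 1.** *Assume (A1). Let $v$ be a descent function, let $c\notin v(\mathscr L)$, and let $\mathscr K\subset\Theta$ be compact. There exists $\delta>0$ such that, whenever $\theta\in\mathscr K$, $|y-\theta|\le\delta$ and $0\le\rho\le\delta$,*

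$$v(y)\le c\quad\Longrightarrow\quad v(y+\rho h(\theta))\le c .$$

*Proof.* Since $h$ is bounded on $\mathscr K$, the segment from $y$ to $y+\rho h(\theta)$ lies in $\Theta$ when $\delta$ is small. If no $\delta$ works, there are $\theta_i\in\mathscr K$, $y_i$ and $\rho_i>0$ with $y_i-\theta_i\to0$, $\rho_i\to0$ and

$$v(y_i)\le c<v(y_i+\rho_ih(\theta_i)).$$

Passing to a subsequence, $\theta_i\to z\in\mathscr K$. Then $v(z)=c$, so $z\notin\mathscr L$. The mean value theorem gives points $z_i\to z$ with $\langle\nabla v(z_i),h(\theta_i)\rangle>0$. Hence $\langle\nabla v(z),h(z)\rangle\ge0$, a contradiction. ∎

For the recursion (1), put $S_k=\sum_{j=1}^k\rho_j\xi_j$, with $S_0=0$. The sequence $y_k=\theta_k-S_k$, and each of its translates, satisfies

$$y_{k+1}=y_k+\rho_{k+1}h(\theta_k). \tag{2}$$

The next two results contain Theorems 1 and 2 of [1].

**Theorem 2.** *Assume (A1) and let $M\in(M_0,M_1]$. There exists $\delta>0$ such that, for every $n$, if $\theta_0\in\mathscr W_{M_0}$ and*

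$$\rho_k\le\delta,\qquad |S_k|\le\delta\qquad(1\le k\le n),$$

*then $\theta_k\in\mathscr W_M$ for all $k\le n$.*

*Proof.* Take $\delta$ from Lemma 1 with $v=w$, $c=M_0$ and $\mathscr K=\mathscr W_M$. Decrease it so that every point within distance $\delta$ of the compact set $\mathscr W_{M_0}$ lies in the open set $\{w<M\}$.

Let $y_k=\theta_k-S_k$, so that $y_0\in\mathscr W_{M_0}$. If $k\le n$ and $y_k\in\mathscr W_{M_0}$, then $\theta_k\in\mathscr W_M$ because $|\theta_k-y_k|\le\delta$. If also $k<n$, Lemma 1 and (2) give $y_{k+1}\in\mathscr W_{M_0}$. The result follows by induction. ∎

**Theorem 3.** *Assume (A1). Suppose that $\rho_k\to0$, that $\sum_k\rho_k=\infty$, that $S_k$ has a limit $S_\infty\in\mathbb R^d$, and that $\{\theta_k\}$ stays in a compact set $\mathscr K\subset\Theta$. Then $d(\theta_k,\mathscr L\cap\mathscr K)\to0$.*

*Proof.* Let $y_k=\theta_k-S_k+S_\infty$. Then (2) holds and $y_k-\theta_k\to0$. In particular, $y_k$ eventually stays in a compact subset of $\Theta$.

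We first note that *$v(y_k)$ converges for every descent function $v$ equal to $w$ on $\mathscr L$.* Otherwise (A1)(iv) provides $c\notin v(\mathscr L)$ strictly between the lower and upper limits of this bounded sequence. Then $v(y_k)\le c<v(y_{k+1})$ infinitely often, contrary to Lemma 1.

It suffices to show that all cluster points of $\{\theta_k\}$ lie in $\mathscr L$. Suppose that $z\notin\mathscr L$ is one. By continuity, there are $a>0$ and an open ball $B\subset\Theta$ around $z$ such that

$$\langle\nabla w(y),h(\theta)\rangle\le-a\qquad\text{for all }y,\theta\in B. \tag{3}$$

In particular $B\cap\mathscr L=\emptyset$. Take a smooth function $\psi$ with compact support in $B$ and $\psi(z)>0$, scaled so that $|\langle\nabla\psi,h\rangle|<a$.

Both $w$ and $w+\psi$ are descent functions equal to $w$ on $\mathscr L$, so $\psi(y_k)$ converges. As $z$ is a cluster point of $\{y_k\}$, the limit is $\psi(z)>0$. Thus $y_k$ eventually lies in the support of $\psi$, and so $y_k,\theta_k\in B$ for all large $k$. By (2), (3) and the mean value theorem,

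$$w(y_{k+1})\le w(y_k)-a\rho_{k+1}$$

for all large $k$. This is impossible, since $w\ge0$ and $\sum_k\rho_k=\infty$. ∎

## 3. The algorithm with Markov noise

We now recall the procedure of [1], beginning with its behaviour between two reinitializations.

### 3.1. Non-homogeneous chain

Let $\{P_\theta,\theta\in\Theta\}$ be a measurable family of Markov kernels on a space $\mathsf X$. Let $H:\Theta\times\mathsf X\to\mathbb R^d$ be measurable, and write $H_\theta=H(\theta,\cdot)$.

**(A2)** Each $P_\theta$ has a unique invariant probability $\pi_\theta$, the function $H_\theta$ is $\pi_\theta$-integrable, and $h(\theta)=\pi_\theta(H_\theta)$.

Given stepsizes $\rho=\{\rho_k\}$, let $\mathbb P^\rho_{x,\theta}$ be the law of the chain started at $(X_0,\theta_0)=(x,\theta)$ and defined, until it leaves $\mathsf X\times\Theta$, by

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad\theta_k=\theta_{k-1}+\rho_kH(\theta_{k-1},X_k).$$

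This is (1) with $\xi_k=H(\theta_{k-1},X_k)-h(\theta_{k-1})$. We denote the natural filtration by $\{\mathscr F_k\}$.

Fix two positive non-increasing sequences $\{\gamma_k\}_{k\ge0}$ and $\{\varepsilon_k\}_{k\ge0}$. For an integer $s\ge0$, the *run of index $s$* uses the stepsizes and thresholds

$$\rho_k=\gamma_{s+k-1},\qquad e_k=\varepsilon_{s+k-1}\qquad(k\ge1).$$

We write $\mathbb P^s_{x,\theta}$ for its law. Its lifetime in a compact set $\mathscr K\subset\Theta$ is

$$\tau(\mathscr K)=\inf\{k\ge1:\ \theta_k\notin\mathscr K\ \text{ or }\ |\theta_k-\theta_{k-1}|>e_k\},\qquad\inf\emptyset=\infty .$$

### 3.2. Homogeneous chain

Let $\{\mathscr K_q\}_{q\ge0}$ be compact sets with union $\Theta$ and $\mathscr K_q\subset\operatorname{int}\mathscr K_{q+1}$. Let $\mathsf K\subset\mathsf X$, and let $\Phi$ be a measurable reinitialization map with values in $\mathsf K\times\mathscr K_0$. Let $\phi:\{0,1,\dots\}\to\mathbb Z$ satisfy $\phi(k)>-k$.

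The algorithm is the Markov chain $Z_n=(X_n,\theta_n,\kappa_n,\varsigma_n,\nu_n)$ with the following transition.

- Set $(x',\theta')=\Phi(X_n,\theta_n)$ if $\nu_n=0$, and $(x',\theta')=(X_n,\theta_n)$ otherwise.
- Draw $X_{n+1}\sim P_{\theta'}(x',\cdot)$ and set $\theta_{n+1}=\theta'+\gamma_{\varsigma_n}H(\theta',X_{n+1})$.
- If $|\theta_{n+1}-\theta'|\le\varepsilon_{\varsigma_n}$ and $\theta_{n+1}\in\mathscr K_{\kappa_n}$, the step is accepted and the counters become $(\kappa_n,\varsigma_n+1,\nu_n+1)$. Otherwise they become $(\kappa_n+1,\varsigma_n+\phi(\nu_n),0)$.

This makes explicit two conventions needed to read the description in [1]. The first increment after a reinitialization is measured from the new starting point, and $\Phi$ is also defined when a rejected parameter falls outside $\Theta$.

Let $\bar{\mathbb P}_{x,\theta}$ be the law of the chain started at $(x,\theta,0,0,0)$. The reinitialization times are $T_0=0$ and $T_{j+1}=\inf\{n>T_j:\nu_n=0\}$.

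On $\{T_j<\infty\}$ we have $\kappa_{T_j}=j$. We also have $\varsigma_{T_j}\ge j$, because $m$ accepted steps followed by a rejection increase $\varsigma$ by $m+\phi(m)\ge1$. The strong Markov property therefore gives the following description.

**(R)** *Given the past up to $T_j<\infty$, the algorithm evolves until $T_{j+1}$ as the run of index $\varsigma_{T_j}\ge j$ started at $\Phi(X_{T_j},\theta_{T_j})\in\mathsf K\times\mathscr K_0$, and $T_{j+1}-T_j$ is its lifetime $\tau(\mathscr K_j)$.*

## 4. Bound on the probability of $n$ reinitializations

Take $\delta$ from Theorem 2 with $M=M_1$. With $\tau=\tau(\mathscr W_{M_1})$, define

$$A(s)=\sup_{(x,\theta)\in\mathsf K\times\mathscr K_0}\mathbb P^s_{x,\theta}\Big(|S_k|>\delta\ \text{ or }\ |\theta_k-\theta_{k-1}|>e_k\ \text{ for some }k\le\tau\Big).$$

Here and below, indices such as $k\le\tau$ range over the finite positive integers.

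**Proposition 4.** *Assume (A1), (A2), $\mathscr K_0\subset\mathscr W_{M_0}$ and $\gamma_k\to0$. There exists $n_0$ such that, for all $n>n_0$ and $(x,\theta)\in\mathsf X\times\Theta$,*

$$\bar{\mathbb P}_{x,\theta}(T_n<\infty)\le\prod_{j=n_0}^{n-1}\ \sup_{s\ge j}A(s).$$

*Proof.* The interiors of the sets $\mathscr K_q$ increase to $\Theta$, so we can choose $n_0$ with $\mathscr W_{M_1}\subset\mathscr K_{n_0}$ and $\gamma_{n_0}\le\delta$. Let $s\ge j\ge n_0$, and consider the run of index $s$ started in $\mathsf K\times\mathscr K_0$.

If $\tau(\mathscr K_j)$ is finite, so is $\tau\le\tau(\mathscr K_j)$. Then either $|\theta_\tau-\theta_{\tau-1}|>e_\tau$ or $\theta_\tau\notin\mathscr W_{M_1}$. In the second case, Theorem 2 shows that $|S_k|>\delta$ for some $k\le\tau$. Hence $\tau(\mathscr K_j)$ is finite with probability at most $A(s)$. By (R),

$$\bar{\mathbb P}_{x,\theta}(T_{j+1}<\infty)\le\bar{\mathbb P}_{x,\theta}(T_j<\infty)\,\sup_{s\ge j}A(s),$$

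and the result follows by iteration. ∎

## 5. Control of the noise

It remains to show that $A(s)\to0$, and that $S_k$ converges along a run of infinite lifetime. We use the following conditions.

**(A3)** For each $\theta\in\Theta$, the Poisson equation $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$ has a solution $g_\theta$; write $u_\theta=P_\theta g_\theta$. There are a measurable $W:\mathsf X\to[1,\infty]$, $\alpha\in(0,1]$ and $p\ge2$ with the following property. For each compact $\mathscr K\subset\Theta$ there are $C_0\ge1$ and $\bar\varepsilon>0$ such that, whenever $\theta,\theta'\in\mathscr K$ and $W(x)<\infty$:

- (i) $|H_\theta(x)|+|g_\theta(x)|+|u_\theta(x)|\le C_0W(x)$ and $|u_\theta(x)-u_{\theta'}(x)|\le C_0|\theta-\theta'|^\alpha W(x)$;
- (ii) for all $k\ge1$ and all non-increasing sequences $\rho$ in $(0,1]$,
$$\mathbb E^\rho_{x,\theta}\Big[W^p(X_k)\,1\{\theta_j\in\mathscr K\text{ and }|\theta_j-\theta_{j-1}|\le\bar\varepsilon\text{ for }1\le j<k\}\Big]\le C_0W^p(x).$$

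**(A4)** $\sum_k\gamma_k=\infty$, $\varepsilon_k\to0$, and $\sum_k\{\gamma_k^{1+\alpha}+(\gamma_k/\varepsilon_k)^p\}<\infty$.

Both conditions follow from their namesakes in [1]. Our (A3) is obtained from theirs by dropping their item (ii) and the Hölder condition on $g_\theta$. The comparison for (A4) is in Section 6.

Under (A4), the following tails tend to zero as $s\to\infty$:

$$\Gamma_s=\sum_{k\ge s}\gamma_k^{1+\alpha},\qquad\Lambda_s=\sum_{k\ge s}(\gamma_k/\varepsilon_k)^p .$$

We need two textbook facts [12]. If $\{D_k\}$ are martingale differences in $\mathbb R^d$ with $\sum_k\mathbb E|D_k|^2<\infty$, then $\sum_kD_k$ converges almost surely, and Doob's inequality gives $\mathbb E\sup_n|\sum_{k\le n}D_k|^2\le4\sum_k\mathbb E|D_k|^2$.

**Proposition 5.** *Assume (A2)–(A4) and $\sup_{\mathsf K}W<\infty$. Let $\mathscr K\subset\Theta$ be compact and $\tau=\tau(\mathscr K)$. There exists $C<\infty$ such that, for all $s\ge0$ and $(x,\theta)\in\mathsf K\times\mathscr K$:*

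1. *$\mathbb P^s_{x,\theta}(|\theta_k-\theta_{k-1}|>e_k\text{ for some }k\le\tau)\le C\Lambda_s$;*
2. *$\mathbb E^s_{x,\theta}\sup_{n\le\tau}|S_n|\le C\Gamma_s^{1/2}$;*
3. *$S_n$ converges $\mathbb P^s_{x,\theta}$-a.s. on $\{\tau=\infty\}$.*

*Proof.* Write $\mathbb E=\mathbb E^s_{x,\theta}$ and $U_k=W(X_k)1\{k\le\tau\}$, with $U_0=W(x)$. The constants $C$ do not depend on $s$, $k$, $x$ or $\theta$. For $k\ge1$, the event $\{k\le\tau\}$ belongs to $\mathscr F_{k-1}$, and on it $\theta_{k-1}\in\mathscr K$.

*Moments.* The case $k=1$ of (A3)(ii) says that $P_{\theta'}W^p\le C_0W^p$ for $\theta'\in\mathscr K$. Hence $\mathbb EU_k^p\le C_0^kW^p(x)$. Fix $m$ with $\varepsilon_m\le\bar\varepsilon$ and $\gamma_m\le1$, so that $e_j\le\bar\varepsilon$ and $\rho_j\le1$ for $j>m$, whatever $s$ is. For $k>m$, the Markov property at time $m$ and (A3)(ii) give $\mathbb EU_k^p\le C_0\mathbb EU_m^p$. Together with the bound on $H$ in (A3)(i), this yields

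$$\sup_k\mathbb EU_k^p\le C,\qquad|\theta_k-\theta_{k-1}|\le C\rho_kU_k\quad\text{for }k\le\tau. \tag{4}$$

By Markov's inequality, the probability in item 1 is at most $C\sum_k(\rho_k/e_k)^p=C\Lambda_s$.

*Decomposition.* For $k\ge1$, set

$$\begin{aligned}
D_k&=\rho_k\big[g_{\theta_{k-1}}(X_k)-u_{\theta_{k-1}}(X_{k-1})\big]1\{k\le\tau\},\\
b_k&=\rho_ku_{\theta_{k-1}}(X_k)\,1\{k\le\tau\},\\
R_k&=\big[\rho_{k+1}u_{\theta_k}(X_k)-\rho_ku_{\theta_{k-1}}(X_k)\big]1\{k<\tau\}.
\end{aligned}$$

The Poisson equation reads $\xi_k=g_{\theta_{k-1}}(X_k)-u_{\theta_{k-1}}(X_k)$. Summing gives, for $1\le n\le\tau$,

$$S_n=\rho_1u_\theta(x)+\sum_{k=1}^nD_k+\sum_{k=1}^{n-1}R_k-b_n. \tag{5}$$

The variable $D_k$ is $\rho_kg_{\theta_{k-1}}(X_k)1\{k\le\tau\}$ minus its conditional expectation given $\mathscr F_{k-1}$. It is therefore a martingale difference, and (A3)(i) and (4) give $\mathbb E|D_k|^2+\mathbb E|b_k|^2\le C\rho_k^2$. For $k<\tau$, both $\theta_{k-1}$ and $\theta_k$ lie in $\mathscr K$, so the same bounds give

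$$|R_k|\le C(\rho_k-\rho_{k+1})U_k+C(\rho_kU_k)^{1+\alpha}.$$

Since $1+\alpha\le2\le p$ and $\rho_1^2\le\sum_k\rho_k^2\le\gamma_0^{1-\alpha}\Gamma_s$, we obtain

$$\mathbb E\sum_k\big(|D_k|^2+|b_k|^2\big)\le C\Gamma_s,\qquad\mathbb E\sum_k|R_k|\le C(\rho_1+\Gamma_s)\le C\Gamma_s^{1/2}, \tag{6}$$

where the last step also uses $\Gamma_s\le\Gamma_0$.

Item 2 follows from (5) and (6), using $|\rho_1u_\theta(x)|\le C\Gamma_s^{1/2}$, Doob's inequality, and $\sup_n|b_n|^2\le\sum_k|b_k|^2$. Moreover, (6) shows that almost surely $\sum_kD_k$ and $\sum_kR_k$ converge and $b_n\to0$. By (5), this proves item 3. ∎

We can now prove the main results.

**Theorem 6.** *Assume (A1)–(A4), $\sup_{\mathsf K}W<\infty$ and $\mathscr K_0\subset\mathscr W_{M_0}$. For every $r\in(0,1)$ there exists $C<\infty$ such that, for all $(x,\theta)\in\mathsf X\times\Theta$ and $k\ge0$,*

$$\bar{\mathbb P}_{x,\theta}\Big(\sup_{n\ge1}\kappa_n\ge k\Big)\le Cr^k .$$

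*Proof.* Proposition 5 with $\mathscr K=\mathscr W_{M_1}$ and Markov's inequality give

$$A(s)\le C\big(\delta^{-1}\Gamma_s^{1/2}+\Lambda_s\big)\longrightarrow0 .$$

Choose $n_1\ge n_0$ such that $A(s)\le r$ for $s\ge n_1$. The event in the statement is $\{T_k<\infty\}$. Since $A\le1$, Proposition 4 bounds its probability by $r^{k-n_1}$ when $k>n_1$. The same bound is trivial when $k\le n_1$. ∎

**Theorem 7.** *Under the assumptions of Theorem 6, for all $(x,\theta)\in\mathsf X\times\Theta$,*

$$\lim_{n\to\infty}d(\theta_n,\mathscr L)=0\qquad\bar{\mathbb P}_{x,\theta}\text{-a.s.}$$

*Proof.* Fix $j$, and consider a run of any index started in $\mathsf K\times\mathscr K_0$. On $\{\tau(\mathscr K_j)=\infty\}$ its iterates stay in $\mathscr K_j$, and $S_n$ converges almost surely by Proposition 5. Theorem 3 thus applies almost surely on that event. By (R), $d(\theta_n,\mathscr L)\to0$ holds $\bar{\mathbb P}_{x,\theta}$-a.s. on $\{T_j<\infty,\ T_{j+1}=\infty\}$. By Theorem 6, the union of these events over $j$ has probability one. ∎

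## 6. Stepsize conditions

In place of the last condition in (A4), the assumption in [1] is

$$\sum_k\big\{\gamma_k^2+\gamma_k\varepsilon_k^\alpha+(\gamma_k/\varepsilon_k)^p\big\}<\infty. \tag{7}$$

This forces $\gamma_k\le\varepsilon_k$, and hence $\gamma_k^{1+\alpha}\le\gamma_k\varepsilon_k^\alpha$, for large $k$. So the assumptions of [1] imply ours, and Theorems 6 and 7 above contain Theorems 6 and 7 of [1].

Condition (A4) is strictly weaker. By Hölder's inequality, (7) implies $\sum_k\gamma_k^{p(1+\alpha)/(p+\alpha)}<\infty$. For $\gamma_k=(k+1)^{-\beta}$, it therefore requires $\beta>(p+\alpha)/(p(1+\alpha))$, whatever the thresholds. In contrast, (A4) holds for every $\beta\in(1/(1+\alpha),1]$ with $\varepsilon_k=1/\log(k+2)$. When $\alpha=1$ and $p=2$, the range of exponents grows from $(3/4,1]$ to $(1/2,1]$.

The gain comes from bounding the increment in $R_k$ by (4) rather than by the threshold $e_k$. This is how the recursion without truncations is treated in [5, Part II], where a condition of the form $\sum_k\gamma_k^{1+\alpha}<\infty$ already appears.
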